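\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{\Large\bf Harmonic Synthetic Control with Many Donors:\\ Oracle Prediction in Difference-Stationary Factor Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Researchers who apply synthetic control to trending outcomes seldom know which trends are shared and which are idiosyncratic. We ask what this ignorance costs when the number of donors $N_0$ may far exceed the number of pre-treatment periods $T_0$. For every panel with stationary, finite-variance changes, a Bayesian average of harmonic synthetic controls satisfies an oracle inequality in log score. The bound is logarithmic in $N_0$ and in the size of the shared trends, and requires no mixing, cointegration, or strong factors. Now suppose that the treated unit's idiosyncratic component is Gaussian, independent of the rest of the panel, and a sum of a random walk, white noise, and any number of AR(1) processes with positive roots. Suppose also that its loadings can be matched by donors whose noise is no larger than a multiple of its own and averages out. We then bound the distance from our predictive distribution to that of an oracle who observes the shared component and knows the idiosyncratic law. When the bound vanishes, prediction intervals attain nominal conditional coverage and oracle length, uniformly over the strength of the idiosyncratic trend. For a random walk plus noise, $r\ge1$ factors of polynomial size, horizon $H$, and $N_0\ge\max(T_0,r^2)$, the oracle can be matched uniformly if and only if $rH\log N_0/T_0\to0$. A polynomial-time version reaches this threshold up to logarithms when all donors have Gaussian noise of comparable size.
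\end{abstract}

\section{Introduction}\label{sec:intro}

Synthetic control estimates what would have happened to a treated unit by averaging untreated donors whose past outcomes resemble its own \citep{abadie2010}. When outcomes trend, resemblance is ambiguous. It may reflect trends that the units share, which are the best guide to the counterfactual. It may also reflect unrelated trends that happened to run together. Matching in levels suits the first case, and matching in differences guards against the second.

\citet{liuxu2026} propose harmonic synthetic control (HSC), which moves between these two options with a parameter $\rho\in[0,1]$. Their simulations suggest that a data-driven $\rho$ adapts to either regime. They do not prove that it does, and they leave prediction intervals open. Both questions are hardest when donors are numerous, because a large pool offers many chances for a coincidental match.

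This paper compares feasible estimators with an oracle who observes the shared component of the treated unit's outcome and knows the law of the idiosyncratic remainder. Such an oracle faces no risk of spurious matching and no cost of over-filtering. We give conditions under which it can be matched, with a donor pool that may be exponentially larger than the pre-treatment period. Let $N_0$ be the number of donors, $T_0$ the number of pre-treatment periods, $r$ the number of shared factors, and $H$ the post-treatment horizon. The argument has three steps.

First, we average HSC forecasts over sparse donor weights, mixtures of $\rho$, and lengths of the fitting window. If the panel's changes are stationary with finite variance, the expected log score of this average exceeds that of the Gaussian forecast built on any fixed donor weights and any $\rho$ in the grid by at most a constant times
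\[
\kappa\sqrt{H\lambda/T_0}+(r+1)H\lambda/T_0
\]
(Theorem~\ref{thm:oracle}). Here $\lambda$ is logarithmic in $N_0$, $T_0$, the grid size, and the size of the shared trends. The ratio $\kappa$ involves only idiosyncratic variation, and only in the treated unit and the donors that the benchmark uses. The other donors may carry idiosyncratic trends of any size. The estimator does not use $r$ or $\kappa$.

Second, we show that the harmonic family is rich enough. Consider any sum of independent components consisting of a random walk, white noise, and AR(1) processes with positive roots. A mixture of $O(\log^2T_0)$ harmonic rules forecasts it within a factor $1+O(H/T_0)$ of the best linear forecast from the infinite past, with absolute constants (Theorem~\ref{thm:complete}).

Third, we combine these results. Let the treated unit's idiosyncratic component be a Gaussian process of this type, independent of the rest of the panel. Let its loadings be matched by donors whose noise spectra are bounded by a multiple of its own and whose noise averages out. Then our predictive distribution approaches the oracle's in total variation whenever $(r+\log^2T_0)H\lambda/T_0\to0$ (Theorem~\ref{thm:efficient}). This gives prediction intervals that are valid and of oracle length under cointegration, without it, and in between. Lower bounds show that neither term of the oracle inequality can be improved beyond logarithms, and yield an exact threshold for a random walk plus noise (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}).

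The results have three limits. They concern averaged versions of HSC, not the original ridge estimator with cross-validation. They control log score, total variation, and truncated squared error, not untruncated mean squared error. Finally, the main estimator sums over exponentially many donor subsets. Theorem~\ref{thm:convex} gives a polynomial-time alternative, whose bound is weaker and depends on the noisiest donor.

Earlier theory treats parts of this problem. \citet{masini2021,masini2022} and \citet{cattaneo2021} handle nonstationary outcomes through cointegration. \citet{ferman2021} and \citet{arkhangelsky2021} allow many donors but exclude idiosyncratic unit roots. \citet{shi2025} obtain asymptotic unbiasedness with or without cointegration, for a fixed donor pool and horizon, by matching only cyclical components. \citet{liuxu2026b} base inference on comparisons across exchangeable units, which we do not assume. The closest oracle comparison is that of \citet{chen2023}, who views synthetic control as online regression. For bounded outcomes he bounds the excess one-step loss, averaged over treatment dates, by a multiple of $N_0\log T_0/T_0$. Our bounds hold at a fixed treatment date and at long horizons, and remain informative when $N_0\gg T_0$ and the shared trends dwarf the forecast error.

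Several of our tools are borrowed. Averaging Bayesian predictive densities and bounding their risk by prior mass follows \citet{yang1999}, and the version for stationary sequences is that of \citet{han2024}. Sparse priors and the rate $\sqrt{\log N_0/T_0}$ are familiar from aggregation \citep{tsybakov2003,rigollet2011}. Our sparsification lemma is a form of Maurey's lemma \citep{pisier1981} that preserves factor loadings exactly, proved by a vertex argument in the style of \citet{beck1981}. The convex estimator uses the determinant argument of \citet{azoury2001}; low-rank structure in online learning is studied by \citet{hazan2016}. \citet{muth1960} showed that exponential smoothing is optimal for a random walk plus noise. The positivity of infinite-past prediction weights for mixtures of AR(1) processes belongs to the theory of reflection positivity \citep{okabe1987,inoue2000}. Theorem~\ref{thm:complete} adds a uniform bound for finite windows and long horizons.

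Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:estimator} defines the estimators and states the oracle inequalities. Section~\ref{sec:spectral} studies the harmonic family. Section~\ref{sec:efficiency} derives efficiency, prediction intervals, and lower bounds. Section~\ref{sec:conclusion} concludes.

\section{The Allocation Problem with Many Donors}\label{sec:setup}

\subsection{Setup and notation}

Unit $0$ is treated after period $T_0\ge4$, and units $1,\dots,N_0$ are donors, with $N_0\ge2$. We observe $Y_{0t}=Y_{0t}(0)$ for $1\le t\le T_0$ and the donor outcomes $Y_{jt}=Y_{jt}(0)$ for $1\le t\le T_0+H$, where $1\le H\le T_0/2$. Fix weights $c_1,\dots,c_H\ge0$ that sum to one, and put
\[
\bar Y_t=\sum_{s=1}^Hc_sY_{0,t+s}(0).
\]
The target is $\bar Y=\bar Y_{T_0}$. Examples are the counterfactual at date $T_0+H$ and the post-treatment average. Subtracting an interval for $\bar Y$ from the corresponding observed outcome gives an interval for the treatment effect.

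We write $\nabla x_t=x_t-x_{t-1}$, $\Delta_d$ for the unit simplex in $\R^d$, and $|\omega|_0$ for the number of nonzero entries of $\omega$. The letters $c$ and $C$ denote positive absolute constants.

\begin{assumption}[Stationary changes]\label{as:stat}
Untreated outcomes satisfy
\begin{equation}\label{eq:model}
Y_{it}(0)=\alpha_i+\delta_t+\Lambda_i'F_t+U_{it},\qquad i=0,\dots,N_0,
\end{equation}
with nonrandom loadings $\Lambda_i\in\R^r$. The process $(\nabla F_t,\nabla U_{0t},\dots,\nabla U_{N_0t})_{t\in\mathbb Z}$ is strictly stationary with finite second moments.
\end{assumption}

In the terms of \citet{liuxu2026}, $\Lambda_i'F_t$ is the shared component $L$, and $U$ is the sum $R+\varepsilon$ of an idiosyncratic trend and short-run noise. The effects $\alpha_i$ and $\delta_t$ are unrestricted. Assumption~\ref{as:stat} imposes no independence, so a panel has many representations~\eqref{eq:model}, including one with $r=0$. The bounds of Section~\ref{sec:estimator} hold for each of them.

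\subsection{Harmonic rules and their forecast errors}

Let $M=\lfloor T_0/2\rfloor$. A \emph{rule} is a vector $a=(a_0,\dots,a_{M-1})$ whose entries sum to one. Its forecast error on a series $x$ at origin $t$ is
\[
\cE^a_tx=\sum_{s=1}^Hc_sx_{t+s}-\sum_{u=0}^{M-1}a_ux_{t-u},
\]
which depends only on the changes of $x$.

The \emph{harmonic rule} $a(\rho)$ applies the HSC smoother $S_\rho=(I_M+\frac{\rho}{1-\rho}D_1'D_1)^{-1}$ to the last $M$ values and carries the final smoothed value forward. Here $D_1$ is the first-difference matrix and $S_1$ is defined by continuity. Thus $a(0)$ uses the last value and $a(1)$ the window mean. A \emph{dictionary} is a list of rules $a^1,\dots,a^K$. The \emph{harmonic dictionary} consists of $a(\rho)$ for $\rho\in\{0,M^{-4},2M^{-4},\dots,1\}$.

For $\gamma\in\Delta_K$ let $a^\gamma=\sum_k\gamma_ka^k$, with error operator $\cE_t^\gamma$. Let $G_{jt}=Y_{0t}(0)-Y_{jt}$ be the gap to donor $j$. With donor weights $\omega\in\Delta_{N_0}$, the HSC forecast of $\bar Y_t$ is
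\[
\hat Y_t(\omega,\gamma)=\sum_j\omega_j\Bigl(\sum_sc_sY_{j,t+s}+\sum_ua^\gamma_uG_{j,t-u}\Bigr).
\]
Its error is $e_t(\omega,\gamma)=\sum_j\omega_j\cE^\gamma_tG_j$. These errors are jointly stationary in $t$. We denote the mean squared error by $v(\omega,\gamma)=\E e_t(\omega,\gamma)^2$.

A forecast with mean squared error $v$, reported as a normal density with variance $v$, has expected log score $\frac12\log(2\pi ev)$. We therefore measure a data-dependent density $f$ by
\[
\Reg(f;v)=\E[-\log f(\bar Y)]-\tfrac12\log(2\pi ev).
\]
A regret of $\epsilon$ is the loss from multiplying the benchmark's mean squared error by $e^{2\epsilon}$.

\section{Averaged Harmonic Synthetic Control}\label{sec:estimator}

\subsection{The estimator}

We use forecast origins spaced $H$ periods apart:
\[
t_i=T_0-(n-i)H,\quad i=1,\dots,n,\qquad n=\lfloor(T_0-M)/H\rfloor+1.
\]
Then $T_0/(2H)\le n\le T_0$. The errors at $t_1,\dots,t_{n-1}$ are observed, and $t_n=T_0$.

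The \emph{sparse prior} on $\Delta_d$ draws a size uniformly from $\{1,\dots,d\}$, a support of that size uniformly, and a point uniformly on the corresponding face. Fix a variance floor $v_{\min}>0$. It enters the bounds through an iterated logarithm and can be taken very small.

\begin{definition}[Averaged HSC]\label{def:ahsc}
Let $\Pi$ be the prior under which $\omega$, $\gamma$, and $\sigma^2$ are independent, $\omega$ and $\gamma$ have sparse priors, and $\log(\sigma^2/v_{\min})$ has density $(1+x)^{-2}$ on $x\ge0$. Let $\varphi_\sigma$ be the $\cN(0,\sigma^2)$ density. For $m=0,\dots,n-1$, define the probability measure
\[
d\Pi_m\propto\prod_{i=n-m}^{n-1}\varphi_\sigma\bigl(e_{t_i}(\omega,\gamma)\bigr)\,d\Pi .
\]
The predictive density for $\bar Y$ is
\[
\hat f(y)=\frac1n\sum_{m=0}^{n-1}\int\varphi_\sigma\bigl(y-\hat Y_{T_0}(\omega,\gamma)\bigr)\,d\Pi_m .
\]
The point forecast $\hat Y$ is the median of $\hat f$. The interval $\hat I_\alpha$ runs from its $\alpha/2$ quantile to its $1-\alpha/2$ quantile.
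\end{definition}

The normal likelihood is a working model. In this section the errors need not be normal or independent.

\subsection{An oracle inequality}

Fix a benchmark $(\omega,\gamma)$ and write $v=v(\omega,\gamma)$. Define
\[
\sigma_j^2=\E\bigl[\cE_t^\gamma(U_0-U_j)\bigr]^2,\qquad
\kappa=\frac{\sum_j\omega_j\sigma_j}{\sqrt v},\qquad
V=\max_{j,k:\ \omega_j\gamma_k>0}\E\bigl[\cE_t^{a^k}G_j\bigr]^2 .
\]
The ratio $\kappa$ compares the idiosyncratic part of a single-donor forecast error with the benchmark's error. The quantity $V\ge v$ includes the shared trends and can be far larger than $v$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under Assumption~\ref{as:stat}, for every dictionary and every $(\omega,\gamma)$ with $v\ge v_{\min}$,
\[
\Reg(\hat f;v)\le C\left\{\kappa\sqrt{\frac{H\lambda}{T_0}}+\frac{(r+|\gamma|_0)H\lambda}{T_0}\right\},
\qquad
\lambda=\log\frac{N_0KT_0V}{v}+\log\Bigl(1+\log\frac{v}{v_{\min}}\Bigr).
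\]
\end{theorem}

The proof is in Appendix~\ref{app:est}. It replaces $\omega$ by sparse weights with exactly the same loadings. The replacement adds only idiosyncratic error, which is why the shared trends appear only inside $\lambda$. Donors outside the support of $\omega$ affect the bound only through their number.

The theorem does not say that the posterior avoids spurious matches. It bounds the total damage they can do to successive forecasts. Stationarity and the average over window lengths then transfer this bound to the actual treatment date.

\subsection{A convex implementation}

The sum over donor subsets can be replaced by an entropy penalty, which has been used for synthetic control by \citet{arkhangelsky2023} among others. Fix $v_{\max}\ge v_{\min}$. For a rule $a^k$, let $Z_i=(\cE_{t_i}^{a^k}G_j)_{j}\in\R^{N_0}$.

\begin{definition}[Entropy HSC]\label{def:ehsc}
A \emph{configuration} consists of a rule $a^k$, a variance $\sigma^2=v_{\min}e^{b/n}$, and a penalty $\tau=2^{b'}\sigma^2$, with integers $0\le b\le\lceil n\log(v_{\max}/v_{\min})\rceil$ and $0\le b'\le\lceil\log_2(2n)\rceil$. In a run that starts at index $i_0$, it computes at each $i\ge i_0$
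\begin{align*}
\hat\omega_i&=\operatorname*{arg\,min}_{\omega\in\Delta_{N_0}}\ \sum_{l=i_0}^{i-1}(Z_l'\omega)^2+\tau\sum_j\omega_j\log(N_0\omega_j),\\
\ell_i&=\max_{d\ne0,\ \mathbf 1'd=0}\ \frac{(Z_i'd)^2}{\sum_{l=i_0}^{i-1}(Z_l'd)^2+\tau\|d\|_1^2/2}.
\end{align*}
It predicts $\bar Y_{t_i}$ by a normal density with variance $\sigma^2(1+\ell_i)$, centered at the HSC forecast with weights $\hat\omega_i$ and rule $a^k$. The run mixes configurations in proportion to the product of their earlier predictive densities at the realized outcomes. The density $\tilde f$ averages the predictions at $i=n$ over $i_0=1,\dots,n$.
\end{definition}

When $\mathbf 1'd=0$, the treated unit cancels from $Z_n'd$, so $\ell_n$ is observed. Both $\hat\omega_i$ and $\ell_i$ come from convex programs, and the number of programs is polynomial in $K$, $T_0$, and $\log(v_{\max}/v_{\min})$.

\begin{theorem}[Oracle inequality for entropy HSC]\label{thm:convex}
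Under Assumption~\ref{as:stat}, fix $\omega$ and a single rule $a^k$ with mean squared error $v\in[v_{\min},v_{\max}]$. Let $\bar\kappa\ge1$ satisfy $\E\max_j[\cE_t^{a^k}(U_0-U_j)]^4\le\bar\kappa^4v^2$, and put
\[
\bar\lambda=\log\frac{N_0KT_0\max_j\E Z_{ij}^2}{v}+\log\Bigl(1+\log\frac{v_{\max}}{v_{\min}}\Bigr),
\qquad
\bar\epsilon=\bar\kappa\sqrt{\frac{(1+r\bar\lambda)\log N_0}{n}} .
\]
If $\bar\epsilon\le1$, then $\Reg(\tilde f;v)\le C(\bar\epsilon+\bar\lambda/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:est}. The shared trends again enter through a logarithm, but the maxima now run over all donors.

\section{Spectral Completeness of the Harmonic Family}\label{sec:spectral}

An oracle inequality is useful only if the dictionary contains a good rule. Write $\mu(x)=|1-e^{\mathrm ix}|^2$, and normalize spectral densities so that a variance equals $\frac1{2\pi}\int_{-\pi}^{\pi}g$.

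\begin{definition}[Harmonic class]\label{def:class}
A process $U$ is in the \emph{harmonic class} if $\nabla U$ is stationary with mean zero and spectral density
\[
g(x)=\int_{[0,1]}\frac{\mu(x)}{1-\rho+\rho\mu(x)}\,\nu(d\rho)
\]
for some finite nonzero measure $\nu$.
\end{definition}

The integrand is the gain function of the HSC metric in \citet{liuxu2026}. Here it is read as a spectrum. An atom of $\nu$ at $0$ contributes white noise to $U$, an atom at $1$ a random walk, and an interior atom an AR(1) process with a positive root. Continuous measures include fractionally integrated noise of every order between $0$ and $1$.

Let $v^\circ$ be the mean squared error of the best linear forecast of $\sum_sc_sU_{t+s}-U_t$ from all changes $\nabla U_{t},\nabla U_{t-1},\dots$ in the infinite past.

\begin{theorem}[Completeness]\label{thm:complete}
For every $U$ in the harmonic class there is a mixture $\gamma$ over the harmonic dictionary with $|\gamma|_0\le C\log^2T_0$ and
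\[
\E[\cE_t^\gamma U]^2\le(1+CH/T_0)\,v^\circ .
\]
If $U$ is a random walk plus white noise, that is, if $\nu$ is supported on $\{0,1\}$, one can take $|\gamma|_0=1$.
\end{theorem}

The proof is in Appendix~\ref{app:spectral}. The constant does not depend on $\nu$, so roots may approach one and trends may vanish at any rate.

Interior values of $\rho$ are essential. Take noise of variance one, a random walk with innovation variance $1/T_0$, and the average over $H=\sqrt{T_0}$ periods. The rules $a(0)$ and $a(1)$ both have mean squared error bounded away from zero. The mean of the last $H$ values shows that $v^\circ\le4/\sqrt{T_0}$. The better of levels and differences therefore loses a factor of at least $c\sqrt{T_0}$, even when the shared component is known.

\section{Efficiency and Prediction Intervals}\label{sec:efficiency}

\subsection{Outcome model and oracle benchmark}

\begin{assumption}[Treated unit and matching donors]\label{as:match}
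In~\eqref{eq:model}, $U_0$ is in the harmonic class, with density $g$. Its changes are Gaussian and independent of the changes of $(\delta,F,U_1,\dots,U_{N_0})$. There are $\omega^*\in\Delta_{N_0}$ and numbers $D\ge0$, $\eta\in[0,1]$, and $B\ge1$ such that:
\begin{enumerate}
\item[(i)] $\sum_j\omega_j^*\Lambda_j=\Lambda_0$;
\item[(ii)] if $\omega_j^*>0$, then $\nabla U_j$ has mean zero and a spectral density at most $Dg$, and $\E(\nabla G_{jt})^2\le Bv^\circ$, where $v^\circ$ refers to $U_0$;
\item[(iii)] $\sum_j\omega_j^*\nabla U_j$ has spectral density at most $\eta g$.
\end{enumerate}
\end{assumption}

If the matching donors' idiosyncratic components are mutually uncorrelated, the spectral density in (iii) is at most $D\|\omega^*\|_2^2\,g$. For bounded $D$, $\eta$ is then small under the condition of \citet{ferman2021} that the loadings can be matched by diffuse weights. In the running example of \citet{liuxu2026}, all units have independent random walks plus noise with a common law, so $D=1$ at every trend strength. The factors may be weak or strong, and neither they nor the donors need be Gaussian.

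Let $\cG$ be generated by the changes of $(\delta,F,U_1,\dots,U_{N_0})$ at all dates and the changes of $U_0$ at all dates up to $T_0$. It contains every observed change. The oracle forecast is
\[
Y^\circ=Y_{0T_0}+\E[\bar Y-Y_{0T_0}\mid\cG].
\]
Its error $\bar Y-Y^\circ$ is $\cN(0,v^\circ)$ and independent of $\cG$.

\subsection{Matching the oracle}

\begin{theorem}[Efficiency and conditional coverage]\label{thm:efficient}
Let Assumptions~\ref{as:stat} and~\ref{as:match} hold with $v^\circ\ge v_{\min}$, and use the harmonic dictionary. Put $\lambda_*=\log(N_0T_0B)+\log(1+\log(v^\circ/v_{\min}))$ and
\[
\epsilon=\eta+\sqrt{\frac{(1+D)H\lambda_*}{T_0}}+\frac{(r+p)H\lambda_*}{T_0},
\]
where $p=1$ if $U_0$ is a random walk plus white noise and $p=\log^2T_0$ otherwise. Then:
\begin{enumerate}
\item[(i)] $\E\,\KL\bigl(\cN(Y^\circ,v^\circ)\,\|\,\hat f\bigr)\le C\epsilon$;
\item[(ii)] $\E\min\{(\hat Y-Y^\circ)^2/v^\circ,\,1\}\le C\epsilon$;
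\item[(iii)] $\E\bigl|\Pr(\bar Y\in\hat I_\alpha\mid\cG)-(1-\alpha)\bigr|\le C\sqrt\epsilon$ for every $\alpha\in(0,1)$.
\end{enumerate}
Along any sequence of panels with $\epsilon\to0$ and $\alpha$ fixed, the endpoints of $\hat I_\alpha$ are $Y^\circ\pm z_{1-\alpha/2}\sqrt{v^\circ}+o_p(\sqrt{v^\circ})$, where $z_{1-\alpha/2}$ is the normal quantile.
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The bound needs no lower or upper limit on the ratio of idiosyncratic trend to noise. No test for cointegration is involved, and no estimate of the factors or their number.

\subsection{Limits on donors and horizons}

The horizon and the donor pool draw on the same limited information. A shared trend may reveal itself only over $H$ periods, which leaves $T_0/H$ effective observations for finding the donors that carry it.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let the target be $Y_{0,T_0+H}(0)$.
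\begin{enumerate}
\item[(i)] Let $1\le r\le N_0/2$. For every forecast $\check Y$ there is a panel satisfying Assumptions~\ref{as:stat} and~\ref{as:match}, with $U_0$ a random walk, $D=\eta=0$, and $B=1+r$, such that
\[
\E\min\{(\check Y-Y^\circ)^2/v^\circ,\,1\}\ge c\min\{1,\ rH\log(N_0/r)/T_0\}.
\]
For every predictive density $f$, the same lower bound holds for $\Reg(f;v^\circ)$ in some such panel.
\item[(ii)] Let $\kappa_0\ge2$ and $N_0\ge\kappa_0^4T_0$. For every predictive density $f$ there are a panel satisfying Assumption~\ref{as:stat} with $r=0$, and a benchmark using the rule $a(0)$ with $\kappa\le\kappa_0$ and $V\le\kappa_0^2v$, such that
\[
\Reg(f;v)\ge c\min\bigl\{1,\ \kappa_0\sqrt{H\log N_0/T_0}\bigr\}.
\]
\end{enumerate}
\end{theorem}

In part (i), $v^\circ$ is attained by an HSC forecast with rule $a(0)$. The two parts therefore match the two terms of Theorem~\ref{thm:oracle} for a single rule, up to logarithms.

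\begin{corollary}[Exact threshold]\label{cor:threshold}
Let the target be $Y_{0,T_0+H}(0)$. Consider a sequence of designs with $r\ge1$, $N_0\ge\max(T_0,r^2)$, $\eta\to0$, fixed $D$, and $B=N_0^b$ for a fixed $b\ge1$. Take all panels satisfying Assumptions~\ref{as:stat} and~\ref{as:match} in which $U_0$ is a random walk plus white noise and $1\le v^\circ/v_{\min}\le e^{N_0}$. Some forecast $\check Y$ achieves $\E\min\{(\check Y-Y^\circ)^2/v^\circ,1\}\to0$ uniformly over these panels if and only if
\[
rH\log N_0/T_0\to0 .
\]
In that case averaged HSC does so, and its intervals have asymptotically nominal conditional coverage and oracle length, uniformly.

If every $\nabla U_j$ is Gaussian and every donor satisfies the bounds in Assumption~\ref{as:match}(ii), the median and intervals of entropy HSC with $v_{\max}=e^{2N_0}v_{\min}$ have the same properties whenever $rH\log^3N_0/T_0\to0$.
\end{corollary}

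\section{Conclusion}\label{sec:conclusion}

Under the conditions of Section~\ref{sec:efficiency}, a researcher need not decide which trends are shared. Averaging over harmonic allocations and sparse donor weights reproduces the forecast and interval of an oracle who observes the shared component. For a random walk plus noise, the required length of the pre-treatment period is governed by the product of the horizon, the number of factors, and the logarithm of the number of donors.

Two questions remain. We do not know whether a polynomial-time method can match Theorem~\ref{thm:oracle} when irrelevant donors are arbitrarily noisy. Our coverage result also relies on a Gaussian idiosyncratic component for the treated unit, and removing that condition would require a richer working model for the errors.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:estimator}}\label{app:est}

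\subsubsection{Sparsification with exact balance}

For a random variable $z$, write $\|z\|=(\E z^2)^{1/2}$.

\begin{lemma}\label{lem:sparse}
Let $z_j=b_j'\phi+u_j$, where $b_j\in\R^r$ is nonrandom and $\phi$ and $u_j$ are square integrable. Let $\omega\in\Delta_{N_0}$ and $A=\sum_j\omega_j\|u_j\|$. For every integer $s\ge16(r+3)$ there is $\tilde\omega\in\Delta_{N_0}$, supported within the support of $\omega$, with $|\tilde\omega|_0\le s$ and
\[
\|z'\tilde\omega\|^2\le\|z'\omega\|^2+128A^2/s .
\]
\end{lemma}

\begin{proof}
Suppose $m=|\omega|_0>s$. Let $I$ consist of the $\lceil m/2\rceil$ indices in the support with the smallest $\omega_j\|u_j\|$. Each of these values is at most $2A/m$. The Gram matrix $\Gamma$ of $(\omega_ju_j)_{j\in I}$ therefore has trace at most $4|I|A^2/m^2$, and at most $|I|/4$ of its eigenvalues exceed $16A^2/m^2$.

Let $\mathcal X\subset\R^I$ be the space of vectors $x$ that are orthogonal to the corresponding eigenvectors and satisfy the $r+3$ equations
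\[
\sum_Ix_j\omega_j=0,\qquad\sum_Ix_j\omega_jb_j=0,\qquad\sum_Ix_j\omega_j\|u_j\|=0,\qquad\sum_Ix_j\omega_j\E[u_j\,z'\omega]=0 .
\]
Then $\dim\mathcal X\ge3m/8-m/16\ge m/4$. A vertex $x$ of the polytope $\mathcal X\cap[-1,1]^I$ has at least $\dim\mathcal X$ coordinates equal to $\pm1$. After changing its sign if necessary, at least $m/8$ of them equal $-1$.

Replace $\omega_j$ by $\omega_j(1+x_j)$ for $j\in I$. The new vector lies in the simplex, has at most $7m/8$ nonzero entries, and has the same $A$. By the second equation, $z'\omega$ changes by $\sum_Ix_j\omega_ju_j$. By the fourth, this change is orthogonal to $z'\omega$. Hence $\|z'\omega\|^2$ increases by $x'\Gamma x\le16A^2/m$.

Repeat until the support has size at most $s$. The total increase is at most $(16A^2/s)\sum_{l\ge0}(7/8)^l=128A^2/s$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Step 1: From the treatment date to cumulative loss.}
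Let $P_{a:b}=\int\prod_{i=a}^b\varphi_\sigma(e_{t_i})\,d\Pi$, with an empty product equal to one. Since $\sigma^2\ge v_{\min}$, $P_{a:b}$ is bounded above. Jensen's inequality on a bounded range of $\sigma^2$ bounds $-\log P_{a:b}$ above by an integrable variable. Thus $\log P_{a:b}$ is integrable.

The $m$th density in the average defining $\hat f$, evaluated at $\bar Y$, equals $P_{n-m:n}/P_{n-m:n-1}$. By stationarity this has the law of $P_{1:m+1}/P_{1:m}$. Convexity of $-\log$ and telescoping give
\begin{equation}\label{eq:batch}
\E[-\log\hat f(\bar Y)]\le\frac1n\,\E[-\log P_{1:n}].
\end{equation}

\paragraph{Step 2: A set of good parameters.}
Apply Lemma~\ref{lem:sparse} to $z_j=\cE_t^\gamma G_j$, with $b_j=\Lambda_0-\Lambda_j$, $\phi=\cE_t^\gamma F$, and $u_j=\cE_t^\gamma(U_0-U_j)$. It gives $\tilde\omega$ with $|\tilde\omega|_0\le s$ and $v(\tilde\omega,\gamma)\le v(1+128\kappa^2/s)$.

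Put $\beta=v/(nV)\le1$. Let $\mathcal B$ be the set of parameters
\[
\bigl((1-\beta)\tilde\omega+\beta\omega_1,\ (1-\beta)\gamma+\beta\gamma_1,\ \sigma^2\bigr),
\]
where $\omega_1$ and $\gamma_1$ range over the faces spanned by the supports of $\tilde\omega$ and $\gamma$, and $v\le\sigma^2\le ve^{1/n}$. On $\mathcal B$, the forecast error is a convex combination of $e_t(\tilde\omega,\gamma)$ and errors $\cE_t^{a^k}G_j$ with $\omega_j\gamma_k>0$. The latter have total weight at most $2\beta$. The second moment of the error is therefore at most $v(1+128\kappa^2/s+2/n)$, and
\[
\E[-\log\varphi_\sigma(e_t)]\le\tfrac12\log(2\pi ev)+64\kappa^2/s+2/n\qquad\text{on }\mathcal B .
\]
Shrinking a face of dimension $d$ by the factor $\beta$ multiplies its volume by $\beta^d$. Hence
\[
\Pi(\mathcal B)\ge\frac{\beta^s}{N_0^{s+1}}\cdot\frac{\beta^{|\gamma|_0}}{K^{|\gamma|_0+1}}\cdot\frac1{n(2+\log(v/v_{\min}))^2},
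\]
so that $-\log\Pi(\mathcal B)\le C(s+|\gamma|_0)\lambda$.

\paragraph{Step 3: Choice of $s$.}
Restrict the integral $P_{1:n}$ to $\mathcal B$ and apply Jensen's inequality under $\Pi(\cdot\mid\mathcal B)$. With~\eqref{eq:batch}, this yields
\[
\Reg(\hat f;v)\le64\kappa^2/s+C(s+|\gamma|_0)\lambda/n .
\]
Take $s=16(r+3)+\lceil\kappa\sqrt{n/\lambda}\rceil$, and use $|\gamma|_0\ge1$ and $n\ge T_0/(2H)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:convex}}

\paragraph{Step 1: Reduction to one configuration.}
Each configuration has integrable log scores, because $0\le\ell_i\le2\|Z_i\|_\infty^2/\tau$. As in~\eqref{eq:batch}, $n\,\E[-\log\tilde f(\bar Y)]$ is at most the expected cumulative log score of the run with $i_0=1$. That score exceeds the score of any one configuration by at most the logarithm of their number, which is at most $C\bar\lambda$.

Since $\sqrt{\log N_0/n}\le\bar\epsilon\le1$, the number $\bar\epsilon n/\log N_0$ lies in $[1,2n]$. Choose the configuration with rule $a^k$, with $v\le\sigma^2\le ve^{1/n}$, and with $\tau/\sigma^2$ within a factor two of that number.

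\paragraph{Step 2: Its cumulative score.}
Let $J_i$ be the minimum of the penalized criterion based on $Z_1,\dots,Z_i$, so that $J_0=0$. Write $d=\omega_1-\hat\omega_i$ for $\omega_1\in\Delta_{N_0}$. By first-order optimality and Pinsker's inequality, the criterion based on $Z_1,\dots,Z_{i-1}$, evaluated at $\omega_1$, is at least $J_{i-1}+Q$, where
\[
Q=\sum_{l<i}(Z_l'd)^2+\tau\|d\|_1^2/2 .
\]
Also $(Z_i'\hat\omega_i)^2\le(|Z_i'\omega_1|+\sqrt{\ell_iQ})^2\le(1+\ell_i)\{(Z_i'\omega_1)^2+Q\}$. Minimizing over $\omega_1$ gives $J_i-J_{i-1}\ge(Z_i'\hat\omega_i)^2/(1+\ell_i)$. Since $\E J_n\le nv+\tau\log N_0$, we obtain
\begin{equation}\label{eq:convexreg}
\Reg(\tilde f;v)\le\frac{\tau\log N_0}{2n\sigma^2}+\frac1{2n}\E\sum_{i=1}^n\log(1+\ell_i)+\frac{C\bar\lambda}n .
\end{equation}

\paragraph{Step 3: The leverages.}
Write $Z_i=L_i+u_i$, where $u_{ij}=\cE_{t_i}^{a^k}(U_0-U_j)$. The vectors $L_i$ lie in a fixed subspace of dimension at most $r$. Put
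\[
W=\sum_{i=1}^n\|u_i\|_\infty^2,\qquad q_i=L_i'\Bigl(\tau I+\sum_{l<i}L_lL_l'\Bigr)^{-1}L_i .
\]
The Cauchy--Schwarz inequality gives
\[
(L_i'd)^2\le q_i\Bigl\{\sum_{l<i}(L_l'd)^2+\tau\|d\|_2^2\Bigr\}\le q_i\Bigl\{2\sum_{l<i}(Z_l'd)^2+(2W+\tau)\|d\|_1^2\Bigr\}.
\]
Since $(Z_i'd)^2\le2(L_i'd)^2+2\|u_i\|_\infty^2\|d\|_1^2$, it follows that $\ell_i\le(4+8W/\tau)q_i+4\|u_i\|_\infty^2/\tau$. Moreover,
\[
\sum_i\log(1+q_i)=\log\det\Bigl(I+\sum_iL_iL_i'/\tau\Bigr)\le r\log(1+X),\qquad X=\sum_i\|L_i\|_2^2/\tau .
\]
For $a\ge1$ and $x,y\ge0$ we have $\log(1+ax+y)\le a\log(1+x)+y$. Therefore
\[
\sum_i\log(1+\ell_i)\le(4+8W/\tau)\,r\log(1+X)+4W/\tau .
\]
Now $\|W\|\le n\bar\kappa^2v$. Concavity of $\log^2$ on $[e,\infty)$ gives $\|\log(1+X)\|\le\log(e+\E X)\le C\bar\lambda$, where we used $\tau\ge v$ and $\bar\kappa^2\le2n$. By the Cauchy--Schwarz inequality, the middle term of~\eqref{eq:convexreg} is at most
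\[
Cr\bar\lambda/n+C(1+r\bar\lambda)\bar\kappa^2v/\tau\le C\bar\epsilon .
\]
The first term of~\eqref{eq:convexreg} is at most $\bar\epsilon$. \qed

\subsection{Proofs for Section~\ref{sec:spectral}}\label{app:spectral}

\subsubsection{Proof of Theorem~\ref{thm:complete}}

Put $f=g/\mu$. On $(0,\pi]$, $f$ is nonincreasing and $g$ is nondecreasing. A filter of $U$ whose coefficients sum to zero, with transfer function $A$, has variance $\frac1{2\pi}\int|A|^2f$. The statement involves only second moments, so we may take $U$ Gaussian.

\paragraph{Step 1: Reduction to finite mixtures.}
Divide the integrand in Definition~\ref{def:class} by its value at $\mu=4$, and absorb that factor into $\nu$. The normalized integrand $\mu(1+3\rho)/\{4(1-\rho+\rho\mu)\}$ is at most one and is nondecreasing in $\rho$. Round $\rho$ up to a multiple of $2^{-k}$ and add $2^{-k}(1+\mu)$ to the density. This gives bounded densities $g_k$ that decrease to $g$ for $x\ne0$.

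The quantity $v^\circ$ is an infimum of variances of finite filters, so $v^\circ(g_k)\downarrow v^\circ(g)$. Every rule has no larger error under $g$ than under $g_k$, and the mixtures with a given bound on $|\gamma|_0$ form a compact set. It therefore suffices to treat
\[
f=w_\infty+\sum_{l=1}^m\frac{w_l}{\zeta_l+\mu},\qquad0=\zeta_1<\dots<\zeta_m,\qquad w_\infty,w_1,\dots,w_m>0 .
\]
For a random walk plus white noise, $m=1$.

\paragraph{Step 2: The infinite-past forecast.}
As a function of $-\mu$, $f$ has one zero in each interval $(\zeta_l,\zeta_{l+1})$ and one above $\zeta_m$. For $z=e^{-\mathrm ix}$ and $\zeta=(1-\phi)^2/\phi$ with $0<\phi\le1$, we have $\zeta+\mu=|1-\phi z|^2/\phi$. Hence $f=\varsigma^2|\Psi(z)|^2$ for some $\varsigma>0$, where
\[
\frac1{\Psi(z)}=\prod_{l=1}^m\frac{1-\phi_lz}{1-\theta_lz},\qquad1=\phi_1>\theta_1>\phi_2>\dots>\phi_m>\theta_m>0 .
\]
Partial fractions give
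\[
\frac1{\Psi(z)}=1-\sum_lp_l\frac{(1-\theta_l)z}{1-\theta_lz},\qquad p_l(1-\theta_l)=-\frac{\prod_j(\theta_l-\phi_j)}{\prod_{j\ne l}(\theta_l-\theta_j)} .
\]
Interlacing implies $p_l>0$, and setting $z=1$ gives $\sum_lp_l=1$.

Define the exponential smoothers $s_{lt}=(1-\theta_l)\sum_{u\ge0}\theta_l^uU_{t-u}$. Then
\[
U_{t+1}=\sum_lp_ls_{lt}+\xi_{t+1},\qquad s_{l,t+1}=\theta_ls_{lt}+(1-\theta_l)U_{t+1},
\]
where $\xi_t$ is the innovation of $\nabla U$, with variance $\varsigma^2$. Both recursions take convex combinations. By induction, the optimal forecast of $\sum_sc_sU_{t+s}$ is $\sum_l\beta_ls_{lt}$ for some $\beta\in\Delta_m$, and its error is $\sum_{s=1}^H\psi_s\xi_{t+s}$ with $\psi_s\ge c_s$.

As a filter of $U$, this error has transfer function
\[
A(x)=\sum_sc_se^{\mathrm isx}-\sum_l\beta_l\frac{1-\theta_l}{1-\theta_lz}.
\]
Since $v^\circ=\varsigma^2\sum_s\psi_s^2$, the Cauchy--Schwarz inequality gives
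\begin{equation}\label{eq:flat}
|A(x)|^2f(x)=\varsigma^2\Bigl|\sum_s\psi_se^{\mathrm isx}\Bigr|^2\le Hv^\circ,\qquad\varsigma^2\le Hv^\circ .
\end{equation}
Monotonicity gives $\mu g(\pi)/4\le g\le g(\pi)$. Since $\log\varsigma^2=\frac1{2\pi}\int\log g$ and $\int\log\mu=0$,
\begin{equation}\label{eq:varbound}
\Var(\nabla U_t)\le g(\pi)\le4\varsigma^2\le4Hv^\circ .
\end{equation}

\paragraph{Step 3: No cancellation at low frequencies.}
Let $0<x\le1/M$, so that $x\le1/H$. Write
\[
A(x)=\sum_sc_s(e^{\mathrm isx}-1)+\sum_l\beta_l\Bigl(1-\frac{1-\theta_l}{1-\theta_lz}\Bigr).
\]
The terms of the first sum have arguments in $[\pi/2,\pi/2+1/2]$. Those of the second have nonnegative real and imaginary parts. All lie in a sector of angle $\pi/2+1/2<\pi$, so $|A(x)|$ is at least a constant times the sum of their moduli.

The $l$th bracket in the second sum has squared modulus $\theta_l^2\mu/\{(1-\theta_l)^2+\theta_l\mu\}$. This is at least $c\min(1,b_l^2x^2)$, where $b_l=\theta_l/(1-\theta_l)$. Thus
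\begin{equation}\label{eq:sector}
\sum_l\beta_l\min(1,b_lx)\le C|A(x)|,\qquad0<x\le1/M .
\end{equation}

\paragraph{Step 4: From exponential smoothers to harmonic rules.}
Given $\theta\in(0,1)$, choose $\rho$ with $\rho/(1-\rho)=\theta/(1-\theta)^2$. Substitution in the tridiagonal system defining $S_\rho$ shows that
\[
a_u(\rho)=\frac{(1-\theta)(\theta^u+\theta^{2M-1-u})}{1-\theta^{2M}},\qquad0\le u<M .
\]
Let $J$ be geometric, with $\Pr(J=u)=(1-\theta)\theta^u$ and mean $b=\theta/(1-\theta)$. Reduce $J$ modulo $2M$, and map a remainder $u\ge M$ to $2M-1-u$. The result $J^*$ has law $a(\rho)$. It satisfies $J^*\le J$, with equality when $J<M$.

The smoother and the harmonic rule therefore differ by the transfer function $d_\theta(x)=\E[z^J-z^{J^*}]$, and
\begin{equation}\label{eq:low}
|d_\theta(x)|\le2\min(1,bx).
\end{equation}
The event $J\ge M$ has probability $\theta^M$. On it, $J-M$ is again geometric and $M-1-J^*$ has law $a(\rho)$. Both mass functions are monotone, with maxima at most $C(1-\theta+1/M)$. Summation by parts gives, for $0<x\le\pi$,
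\begin{equation}\label{eq:high}
|d_\theta(x)|\le\frac{C\theta^M\{(1-\theta)M+1\}}{Mx}\le\frac{C\min(1,b/M)}{Mx}.
\end{equation}
The last step uses $\theta^M\le\theta e^{1-y}$ and $(y+1)e^{-y}\le C\min(1,1/y)$, with $y=(1-\theta)M$.

Let $d=\sum_l\beta_ld_{\theta_l}$. By~\eqref{eq:sector}--\eqref{eq:high}, $|d(x)|\le C|A(x)|$ for $x\le1/M$, and $|d(x)|\le C|A(1/M)|/(Mx)$ for $x\ge1/M$. Since $f$ is nonincreasing, \eqref{eq:flat} gives
\[
\int_0^\pi|d|^2f\le CHv^\circ\Bigl(\frac1M+\int_{1/M}^\pi\frac{dx}{M^2x^2}\Bigr)\le\frac{CHv^\circ}M .
\]
The forecast of the rule $\sum_l\beta_la(\rho_l)$ is thus within $CHv^\circ/M$ of the optimal forecast in mean square.

\paragraph{Step 5: Few atoms, on the grid.}
The matrices $S_\rho$ share their eigenvectors. With $\zeta=(1-\rho)/\rho$, their eigenvalues are $1$ and $\zeta/(\zeta+\mu_j)$, where $4/M^2\le\mu_j\le4$. Put $\varepsilon=M^{-2}$. In operator norm, $S_\rho$ is within $\varepsilon$ of $S_0$ when $\zeta\ge4/\varepsilon$, and within $\varepsilon$ of $S_1$ when $\zeta\le\varepsilon/M^2$.

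Cover the remaining range of $\zeta$ by $C\log M$ intervals $[\zeta_0,2\zeta_0]$. On each, the Taylor series of $\zeta/(\zeta+\mu_j)$ at the midpoint has $k$th term at most $3^{-k}$ in absolute value, for all $j$. So $S_\rho$ is within $\varepsilon$ of a matrix polynomial in $\zeta$ of degree at most $C\log M$. All the vectors $a(\rho)$ therefore lie within Euclidean distance $\varepsilon$ of one subspace of dimension at most $C\log^2M$.

Apply Carath\'eodory's theorem to the projections of the $a(\rho_l)$ on this subspace. It reduces the mixture to at most $\min(m,C\log^2M)$ atoms and moves it by at most $2\varepsilon$. Each eigenvalue of $S_\rho$ has derivative in $\rho$ at most $\max(\mu_j,1/\mu_j)\le M^2$ in absolute value. Rounding the atoms to the grid therefore moves the mixture by at most $\varepsilon$ more.

The total change in the rule sums to zero and has $\ell_1$ norm at most $3\varepsilon\sqrt M$. By~\eqref{eq:varbound}, it changes the forecast in mean square by at most $9\varepsilon^2M^3\Var(\nabla U_t)\le36Hv^\circ/M$. Finally, the optimal forecast error is orthogonal to past changes. The error of the final rule thus has variance at most $v^\circ+CHv^\circ/M$. \qed

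\subsection{Proofs for Section~\ref{sec:efficiency}}\label{app:eff}

\subsubsection{From densities to quantiles}

\begin{lemma}\label{lem:quant}
Let $f$ be a density and $k=\KL(\cN(y,v)\,\|\,f)$. The two laws differ on any Borel set by at most $\sqrt{k/2}$. Every $\beta$ quantile $y_\beta$ of $f$ satisfies $|\Phi((y_\beta-y)/\sqrt v)-\beta|\le\sqrt{k/2}$, where $\Phi$ is the standard normal distribution function. Moreover, $\min\{(y_{1/2}-y)^2/v,1\}\le5k$.
\end{lemma}

\begin{proof}
The first claim is Pinsker's inequality, and the second applies it to $(-\infty,y_\beta]$. The third follows from $|\Phi(x)-1/2|\ge\min(|x|,1)/3$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:efficient}}

Take $\gamma$ from Theorem~\ref{thm:complete} for $U_0$. Put $v_\gamma=\E[\cE_t^\gamma U_0]^2$ and $v=v(\omega^*,\gamma)$. The shared component cancels from $e_t(\omega^*,\gamma)$. Independence and the spectral bounds of Assumption~\ref{as:match} give
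\[
v^\circ\le v_\gamma\le v\le(1+\eta)v_\gamma\le(1+\eta)(1+CH/T_0)v^\circ,
\]
and $\sigma_j^2\le(1+D)v_\gamma$ whenever $\omega_j^*>0$. Hence $\kappa\le\sqrt{1+D}$.

Harmonic rules have nonnegative entries. Each $\cE_t^{a^k}G_j$ is therefore a convex combination of changes in $G_j$ over at most $T_0$ periods. It follows that $V\le T_0^2Bv^\circ$ and $\lambda\le C\lambda_*$.

The density $\hat f(\cdot+Y_{0T_0})$ depends only on observed changes, so it is $\cG$-measurable. Conditioning on $\cG$ gives
\[
\E\,\KL\bigl(\cN(Y^\circ,v^\circ)\,\|\,\hat f\bigr)=\Reg(\hat f;v^\circ)=\Reg(\hat f;v)+\tfrac12\log(v/v^\circ).
\]
Theorem~\ref{thm:oracle} now proves (i). The other claims follow from Lemma~\ref{lem:quant} and Jensen's inequality. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: A family of panels.}
Fix an integer $1\le s\le N_0/2$ and a number $0<\varrho\le1$ with
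\begin{equation}\label{eq:budget}
\varrho\le\frac{sH\log(N_0/s)}{10\,T_0}.
\end{equation}
Divide time into blocks of length $H$, with a uniformly random phase. Let each donor's change $\nabla Y_{jt}$ be constant within blocks. The block values are independent $\cN(0,s\varrho/H)$ variables across blocks and donors, independent of the phase. This process is strictly stationary. Let
\[
Y_{0t}(0)=\sum_j\omega_jY_{jt}+W_t,
\]
where $W$ is an independent standard Gaussian random walk, and let all series equal zero at time $0$. Given the data, $\bar Y$ is $\cN(m_\omega,H)$, where
\[
m_\omega=Y_{0T_0}+\sum_j\omega_j(Y_{j,T_0+H}-Y_{jT_0}).
\]
This is the HSC forecast with weights $\omega$ and rule $a(0)$.

Form $s$ disjoint groups of $Q=\lfloor N_0/s\rfloor\ge2$ donors, and let $\omega$ put weight $1/s$ on one donor per group. At most $e^{0.38s}Q^{s/8}$ of the $Q^s$ choices differ from a given one in at most $s/8$ groups. Greedy selection therefore gives a set $\Omega$ with
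\[
\log|\Omega|\ge0.3\,s\log Q\ge0.15\,s\log(N_0/s),
\]
whose distinct elements satisfy $1/(4s)\le\|\omega-\tilde\omega\|_2^2\le2/s$.

\paragraph{Step 2: A good forecast would identify the weights.}
Exactly one block begins in the post-treatment window. Condition on the event that it covers at least $H/2$ periods of that window. This event depends only on the phase and has probability at least $1/2$.

Let $\mathcal D$ consist of the phase and all observed changes except the donors' values in this new block. Those values are independent of $\mathcal D$ and have the same law under every $\omega$. Given a forecast $\check Y$, we can therefore compute
\[
\mathcal L(\omega)=\E\bigl[\min\{(\check Y-m_\omega)^2/H,1\}\mid\mathcal D\bigr],\qquad\omega\in\Omega,
\]
without knowing the true weights. For $\omega\ne\tilde\omega$, the variable $(m_\omega-m_{\tilde\omega})/\sqrt H$ is conditionally normal with variance at least $\varrho/16$. Hence
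\[
\mathcal L(\omega)+\mathcal L(\tilde\omega)\ge\tfrac12\E\bigl[\min\{(m_\omega-m_{\tilde\omega})^2/H,1\}\mid\mathcal D\bigr]\ge c\varrho .
\]
Estimate the weights by a minimizer of $\mathcal L$ over $\Omega$. Whenever this estimate is wrong, $\mathcal L$ is at least $c\varrho/2$ at the true weights.

\paragraph{Step 3: The weights cannot be identified.}
The Kullback--Leibler divergence between the laws of $\mathcal D$ under $\omega$ and $\tilde\omega$ is
\[
\frac{T_0}2\cdot\frac{s\varrho}H\,\|\omega-\tilde\omega\|_2^2\le\frac{T_0\varrho}H\le\frac23\log|\Omega| .
\]
We use Birg\'e's lemma \citep[Corollary~2.18]{massart2007}. It states that, among $J\ge2$ laws with pairwise divergences at most $k$, any estimator of the index is correct with probability at most $\max\{2e/(2e+1),\,k/\log J\}$ under at least one of the laws. The estimate of Step~2 is thus wrong with probability at least $0.15$ under some $\omega\in\Omega$. For that $\omega$, after removing the conditioning on the phase,
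\begin{equation}\label{eq:lowerbasic}
\E\min\{(\check Y-m_\omega)^2/H,1\}\ge c\varrho .
\end{equation}
For a predictive density $f$, we have $\Reg(f;H)=\E\,\KL(\cN(m_\omega,H)\,\|\,f)$. Applying~\eqref{eq:lowerbasic} to its median and using Lemma~\ref{lem:quant} gives $\Reg(f;H)\ge c\varrho$ for some $\omega\in\Omega$.

\paragraph{Step 4: The two cases.}
For (i), take $s=r$ and the largest $\varrho\le1$ allowed by~\eqref{eq:budget}. Regard the paths of the $r$ selected donors as the factors, the other donors as purely idiosyncratic, and $W$ as $U_0$. Then Assumption~\ref{as:match} holds with $\omega^*=\omega$, $D=\eta=0$, $v^\circ=H$, $Y^\circ=m_\omega$, and $B=1+r$.

For (ii), put $d=\min\{1,\kappa_0\sqrt{H\log N_0/T_0}\}$, $s=\lfloor\kappa_0^2/(4d)\rfloor$, and $\varrho=d/160$. Then $\kappa_0^2/(8d)\le s\le\sqrt{N_0}$, which implies~\eqref{eq:budget}. Represent the panel with $r=0$. The benchmark $(\omega,a(0))$ has $v=H$, and every donor satisfies
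\[
\E\bigl[\cE_t^{a(0)}G_j\bigr]^2\le H(1+2s\varrho)\le\kappa_0^2H .
\]
Hence $\kappa\le\kappa_0$ and $V\le\kappa_0^2v$. \qed

\subsubsection{Proof of Corollary~\ref{cor:threshold}}

In this class, $\lambda_*\le Cb\log N_0$ and $p=1$. Sufficiency follows from Theorem~\ref{thm:efficient}. For necessity, rescale the panels of Theorem~\ref{thm:lower}(i) so that $v^\circ=v_{\min}$. They then belong to the class, and $\log(N_0/r)\ge\frac12\log N_0$.

For entropy HSC, repeat the proof of Theorem~\ref{thm:efficient} with Theorem~\ref{thm:convex} in place of Theorem~\ref{thm:oracle}. The mixture $\gamma$ is a single rule, and eventually $v\in[v_{\min},v_{\max}]$. Each $\cE_t^\gamma(U_0-U_j)$ is centered normal with variance at most $(1+D)v$. The Gaussian maximal inequality therefore allows $\bar\kappa=C\sqrt{(1+D)\log N_0}$. Also $\bar\lambda\le Cb\log N_0$. Hence $\bar\epsilon^2\le Cb(1+D)\,rH\log^3N_0/T_0\to0$ and $\bar\lambda/n\to0$. \qed

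\end{document}
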